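\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand\bb{\mathbb}
\newcommand\mc{\mathcal}
\newcommand\eps{\varepsilon}
\newcommand\step[1]{\par\smallskip\noindent\textit{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{On the approximation of pairs of planar diffeomorphisms by two cross-coupled Rulkov neural maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the six-parameter cross-coupling of two Rulkov maps introduced by Disca. Let $F_1,F_2$ be any two orientation-preserving smooth embeddings of the disk into the plane. We prove that, for an open set of parameters, an iterate of the system written in suitable affine coordinates is as $C^r$-close as desired to $F_1\times F_2$. The parameters depend on the target and on the accuracy. They can be taken arbitrarily close to one explicit point, at which the rates of the slow variables vanish. The proof is analytical and stores the target in the itinerary of a long periodic orbit. It follows that arbitrarily large finite numbers of uniformly hyperbolic strange attractors coexist on open sets of parameters. Some carry an SRB measure whose Hausdorff dimension is non-integer and equals the Kaplan--Yorke dimension, and others have two positive Lyapunov exponents. These attractors are local, and we do not treat those observed numerically.
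\end{abstract}

\begin{keyword}
coupled Rulkov neural maps \sep renormalization \sep universal dynamics \sep hyperbolic attractor \sep Kaplan--Yorke dimension
\MSC[2020]{37D45; 37D20; 37E20; 37N25; 39A33}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_intro}
Discrete maps reproduce much of the activity of a neuron with very few variables and parameters \cite{Ibarz}. One of the most studied is the Rulkov map \cite{Rulkov},
\[
x_{n+1}=\alpha f(x_n)+y_n,\qquad y_{n+1}=y_n-\mu(x_n-\sigma),\qquad f(x)=\frac1{1+x^2},
\]
in which $x$ is fast and, for $0<\mu\ll1$, $y$ is slow. Disca \cite{Disca} recently proposed to couple two such neurons by exchanging their nonlinear terms. He studied generalized snap-back repellers of the resulting map, and found numerically an attractor with Kaplan--Yorke dimension close to $1.8$.

There is a gap between these two kinds of evidence. Snap-back repellers, known for the single map from \cite{GeCao}, give chaotic sets that a typical orbit need never approach. Observable chaos has been proved for one-dimensional reductions of neural maps, such as that of the Chialvo map \cite{LSB}. Uniformly hyperbolic attractors, which also survive changes of the parameters, have been found in oscillators that are periodically modulated for this purpose \cite{SKuz,Wilczak}. It is natural to ask whether the Rulkov equations themselves have such attractors and, more broadly, which dynamics two Rulkov neurons can display.

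In this work we prove that rescaled iterates of the cross-coupling approximate the product of any two orientation-preserving embeddings of the disk. This happens on open sets of parameters with arbitrarily small slow rates (Theorem \ref{theo_main}). In particular the system has robust hyperbolic strange attractors, including hyperchaotic ones (Corollary \ref{cor_attr}).

The result belongs to the theory of universal dynamics, which began with \cite{BD,Tur03}. Generic maps in suitable Newhouse domains have rescaled iterates that approximate all planar dynamics of the appropriate class \cite{GTS,Tur15,MT}, and there are steady Euler flows with a similar property \cite{BFP}. These proofs use perturbations in an infinite-dimensional space. The closest result for explicit models is due to Garrido and Mart\'in \cite{GM}, who approximate every symplectic embedding of the disk in restricted $(n+1)$-body problems. As they point out, their method requires arbitrarily many free parameters, so that $n$ depends on the target. Here the model is fixed and has six parameters, and no tangency of high order is used. As in \cite{GM}, our statement concerns a family: we do not claim that a single parameter value serves all targets.

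The paper is organized as follows. Section \ref{sec_model} describes the system and the mechanism behind the result. Section \ref{sec_theo} develops three tools and then states and proves the main theorem. Section \ref{sec_attr} applies it to strange attractors, and Section \ref{sec_concl} discusses its limits. Some elementary computations are collected in \ref{sec_app}.

\section{Cross-coupling of Rulkov maps}\label{sec_model}
The cross-coupling of \cite{Disca} is the map $\mc C_p\colon\bb R^4\to\bb R^4$ given by
\begin{equation}\label{mapC}
\begin{cases}
x_{n+1}=\alpha f(z_n)+y_n\\
y_{n+1}=y_n-\mu(x_n-\sigma)\\
z_{n+1}=\beta f(x_n)+\omega_n\\
\omega_{n+1}=\omega_n-\nu(z_n-\rho),
\end{cases}
\end{equation}
with $f(x)=1/(1+x^2)$. We call $p=(\alpha,\beta,\mu,\nu,\sigma,\rho)$ \emph{admissible} if $\alpha,\beta>0$ and $\mu,\nu\in(0,1)$.

The fast variables form two interlaced sequences,
\[
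\text{strand 1: } x_0,z_1,x_2,z_3,\dots,\qquad \text{strand 2: } z_0,x_1,z_2,x_3,\dots
\]
For $\mu=\nu=0$ the strands are independent, a structure familiar from duopoly maps \cite{BMG}. For $\mu,\nu>0$ they interact only through $y$ and $\omega$. This gives two channels, and a suitable ratio $\mu/\nu$ makes them cancel in one direction. Strand 1 can then follow a long prescribed itinerary undisturbed, while acting as a control on strand 2. The freedom in the itinerary replaces the missing parameters.

For $P>0$ set $\alpha(P)=2(1+P^2)/P$, $y_*=P-\alpha(P)$ and $g=\alpha(P)f+y_*$. Then
\begin{equation}\label{eq_g}
g(0)=P,\qquad g(\pm P)=-P,\qquad a:=g'(-P)
\end{equation}
with $a=4/(1+P^2)$. We have $a^2=2$ at $P_*=\sqrt{2\sqrt2-1}\approx1.352$, where $\alpha_*=\alpha(P_*)\approx4.183$. Throughout, $\mc U$ is an arbitrary fixed open neighborhood of
\[
p_*=(\alpha_*,\alpha_*,0,0,-P_*,-P_*).
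\]

\begin{defi}[renormalization class]
We denote by $\mc R$ the closure of the set of maps $\Psi^{-1}\circ\mc C_p^T\circ\Psi$, where $T\ge1$, $\Psi$ is an affine isomorphism of $\bb R^4$, and $p\in\mc U$ is admissible with $\alpha=\beta$. The topology is that of uniform convergence of all derivatives on compact sets.
\end{defi}

The class $\mc R$ is closed under limits, iteration and affine conjugacy, so we may renormalize several times in succession. We write $\mc D$ for the group of time-one maps of compactly supported, time-dependent smooth vector fields on $\bb R^2$.

When rescaling analytic maps we only prove uniform convergence. The estimates remain valid when the real coordinates of the initial point take complex values near the compact set considered. Cauchy's inequalities then give convergence of the derivatives.

\section{Approximation of planar diffeomorphisms}\label{sec_theo}

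\subsection{Passage through the critical point}
In this subsection $g$ is any even analytic function satisfying \eqref{eq_g} with $a>1$, such that $g(x)=P-hx^2+O(x^4)$ with $h>0$. We shall use the function of Section \ref{sec_model}, for which $h=\alpha(P)$, and $g(x)=2-x^2$, for which $h=1$ and $a=4$. The rescaling below is a variant of the classical one near a homoclinic tangency \cite{PT}.

\begin{defi}[loops]
A \emph{sequence of loops} is a sequence of finite $g$-orbits $b_1,\dots,b_T$ in $[-P,P]$, with $b_T=0$ and $T\to\infty$, such that:
\begin{itemize}
\item[(L1)] $|g'(b_k)\cdots g'(b_{l-1})|\ge C^{-1}\Lambda^{l-k}$ for $1\le k<l\le T$, with fixed $C,\Lambda>1$;
\item[(L2)] $T|b_1-P|\to0$;
\item[(L3)] for each fixed $i$, the point $q_i=b_{T-i}$ is eventually constant.
\end{itemize}
We set $v_0=\ell_0=1$ and, for $i\ge1$,
\[
s=\frac1{h\,g'(b_1)\cdots g'(b_{T-1})},\qquad v_i=\frac1{g'(q_1)\cdots g'(q_i)},\qquad \ell_i=-a^{-i}.
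\]
\end{defi}

Note that $s=O(\Lambda^{-T})$, and that $1/(g'(b_1)\cdots g'(b_i))\to\ell_i$ for fixed $i$.

\begin{lem}\label{lem_close}
Let $\eta=(\eta_0,\dots,\eta_{T-1})$, with $\|\eta\|=\max|\eta_n|$ small. There are points $x_n=b_n+O(\|\eta\|)$, continuous in $\eta$, such that $x_T=0$ and $x_{n+1}=g(x_n)+\eta_n$ for $1\le n<T$. Moreover,
\[
E(\eta):=g(0)+\eta_0-x_1=P-b_1+\sum_{n=0}^{T-1}\frac{\eta_n}{g'(b_1)\cdots g'(b_n)}+O(\|\eta\|^2).
\]
All constants are independent of $T$.
\end{lem}
\begin{proof}
By (L1), $|g'(b_n)|$ is bounded below for $n<T$. We iterate backwards from $x_T=0$, using the local inverse of $g$ at $b_n$. The differences $u_n=x_n-b_n$ satisfy
\[
u_n=(u_{n+1}-\eta_n)/g'(b_n)+O(|u_{n+1}-\eta_n|^2).
\]
By (L1), a term introduced at time $k$ enters $u_n$ with a factor $O(\Lambda^{n-k})$. Backward induction gives $u_n=O(\|\eta\|)$, and summation gives the formula.
\end{proof}

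Suppose now that $E(\eta)=0$ and $T\|\eta\|\to0$. Then the orbit closes up with $x_0=0$. Define scales by
\[
s_0=\frac1{h\,g'(x_1)\cdots g'(x_{T-1})},\qquad s_1=hs_0^2,\qquad s_{n+1}=g'(x_n)s_n\quad(n\ge1),
\]
so that $s_T=s_0$.

\begin{lem}\label{lem_scale}
We have $s_0/s\to1$, $s_{T-i}/s\to v_i$ for fixed $i$, and $s_{T-i}/s=O(\Lambda^{-i})$ for $0\le i<T$. Replace $\eta_n$ by $\eta_n+hs_0^2H_n$, and write the perturbed orbit as $x_n+s_nX_n$. As long as $X_n$ and $H_n$ stay bounded,
\begin{equation}\label{eq_scale}
X_1=H_0-X_0^2+o(1),\qquad X_l=X_k+\sum_{k\le n<l}\ell_nH_n+o(1),
\end{equation}
uniformly for $1\le k<l\le T$.
\end{lem}
\begin{proof}
A product of consecutive derivatives along $(x_n)$ equals the corresponding product along $(b_n)$ times $1+O(T\|\eta\|)$. This proves the claims on the scales. Taylor's formula gives $X_1=H_0-X_0^2+O(s_0^2)$ and, for $n\ge1$,
\[
X_{n+1}=X_n+\frac{H_n}{g'(x_1)\cdots g'(x_n)}+O(|s_n|).
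\]
The coefficient of $H_n$ is $O(\Lambda^{-n})$ and tends to $\ell_n$, while $\sum|s_n|\to0$.
\end{proof}

\begin{rem}\label{rem_bound}
Below, the $H_n$ come from slow variables that are in turn driven by the $X_n$. Apart from one quadratic step per strand, the increments of the resulting recursion are affine, with coefficients of bounded sum. The errors have total size $o(1)$ while the solution stays bounded. The discrete Gronwall inequality and induction on $n$ therefore bound the solution independently of $T$, for bounded initial data. Hence \eqref{eq_scale} applies.
\end{rem}

\subsection{Reduction to two quadratic Rulkov maps}
Consider the quadratic Rulkov map
\[
R_{m,c}(x,y)=\big(y-x^2,\ y-m(x-c)\big)
\]
and the following coupling of two copies of it:
\begin{equation}\label{mapQ}
Q(x,y,z,\omega)=\big(R_{m,c}(x,y)+\kappa\,(\omega,0),\ \ R_{m',c'}(z,\omega)+\gamma\,(x,x)\big).
\end{equation}
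The point of the next result is that $m$ and $\kappa$ may be arbitrarily small compared with $\gamma$.

\begin{prop}\label{prop_Q}
There are positive numbers $\gamma^0_k\to0$ with the following property. Let $m_k,m'_k>0$ and $\kappa_k,c_k,c'_k\in\bb R$ satisfy
\[
m_k\to0,\qquad \kappa_k/m_k\to0,\qquad m_k'\to m'_\infty>0 .
\]
Then there are $\gamma_k$ with $\gamma_k/\gamma_k^0\to m'_\infty$ such that, for large $k$, the map \eqref{mapQ} with these parameters belongs to $\mc R$.
\end{prop}
\begin{proof}
We take $\alpha=\beta=\alpha(P)$, with $P$ in a small compact interval $I$ around $P_*$. We use $\delta=a^2-2$ as a coordinate on $I$.

\step{Step 1: two loops.} Every point of $(-P,P)$ has one $g$-preimage in $(0,P)$ and one in $(-P,0)$. Define two backward orbits of $q_0=0$. For $q^{(1)}$ take the positive preimage $2k$ times, and the negative one afterwards. For $q^{(2)}$ always take the negative preimage. Both converge to $-P$. Hence $b_n=q^{(j)}_{T-n}$ for $n\ge2$, together with $b_1=-q^{(j)}_{T-1}$, defines a sequence of loops. Its scale $s^{(j)}$ is negative, and both $s^{(j)}$ and $b_1-P$ are $O(a^{-T})$. Put
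\[
e_j=\sum_{i\text{ even}}v^{(j)}_i,\qquad d_j=\sum_{i\text{ odd}}v_i^{(j)},\qquad S=\lim_{T\to\infty}\frac{s^{(1)}}{s^{(2)}}.
\]
Clearly $e_2,d_2>0$. In \ref{sec_app} we check the convergence to $-P$ and two further facts. As $k\to\infty$, the functions $e_1,d_1$ converge in $C^1(I)$ to limits with $e_1>0>d_1$. Moreover,
\begin{equation}\label{eq_S}
0<S\le C(3/4)^{2k},\qquad |\partial_P\log S|\le Ck .
\end{equation}

\step{Step 2: a periodic orbit.} Fix $k$, $P$, $m'>0$ and a small $\theta>0$. Define
\[
L=\frac1{a^2-1}\begin{pmatrix}-a&\delta\\ \delta&-a\end{pmatrix},\qquad
K=L\begin{pmatrix}\theta&0\\0&1\end{pmatrix}\begin{pmatrix}e_1&d_2\\ d_1&e_2\end{pmatrix}.
\]
Then $L$ is invertible and $K_{22}<0$. Let $T\to\infty$ through multiples of $4$, and set
\[
\nu=m'\alpha s^{(2)}/K_{22}>0,\qquad \mu=\theta\nu .
\]
We seek a $T$-periodic orbit of \eqref{mapC} on which strand $j$ follows loop $j$, with $x_0=0$ and $z_{T/2}=0$. We call $0$ and $T/2$, modulo $T$, the critical times of the two strands.

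Write $(y_n,\omega_n)=(y_*,y_*)+u+\vartheta_n$, with $u\in\bb R^2$ and $\vartheta$ a $T$-periodic sequence. Lemma \ref{lem_close} determines the two strands, and a vector $E\in\bb R^2$ of closing errors. Starting from its critical time, strand 1 receives $\omega,y,\omega,\dots$, while strand 2 receives $y,\omega,y,\dots$. Since
\[
\sum_{n\text{ even}}\ell_n=\frac{\delta}{a^2-1},\qquad \sum_{n\text{ odd}}\ell_n=\frac{-a}{a^2-1},
\]
we obtain $E=L_Tu+O(a^{-T}+\|\vartheta\|+|u|^2)$, with $L_T\to L$.

Let $\sigma,\rho$ be the means of $x_n,z_n$ over a period, and put
\[
\tilde u=u-L_T^{-1}E,\qquad \tilde\vartheta_n=-\sum_{0\le i<n}\big(\mu(x_i-\sigma),\nu(z_i-\rho)\big).
\]
Then $\tilde\vartheta$ is $T$-periodic and $\|\tilde\vartheta\|\le C_1Ta^{-T}$. For $C_2$ large and all large $T$, the map $(u,\vartheta)\mapsto(\tilde u,\tilde\vartheta)$ preserves the set $\{|u|\le C_2Ta^{-T},\ \|\vartheta\|\le C_1Ta^{-T}\}$. By Brouwer's theorem it has a fixed point, which is the required orbit. Lemma \ref{lem_scale} applies to both strands, and $\sigma,\rho\to-P$.

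\step{Step 3: the return map.} Measure the deviation of strand $j$ from this orbit by the variable $X^{(j)}$ of Lemma \ref{lem_scale}. Write the deviation of $(y,\omega)$ as $\alpha(s^{(2)})^2\xi$, with $\xi\in\bb R^2$. Put $S_1=S$, $S_2=1$ and $Y_i=S_i^{-2}(L\xi)_i$. Up to $o(1)$, the input $H_n$ of strand $j$ is $S_j^{-2}$ times the component of $\xi_n$ that it receives.

We shift $\sigma,\rho$ by $O(a^{-T}/T)$, so that $Y$ gains a prescribed vector $Y^*/T$ at each step. The other changes of $\xi$ are due to the strands. By Lemma \ref{lem_scale}, the coefficient with which $X^{(j)}$ acts on $Y$ is $O(\Lambda^{-i})$ when $i\ge0$ steps remain until its next critical time. The sum of these coefficients tends to minus the $j$-th column of the matrix
\[
M_{ij}=m'\,\frac{S_jK_{ij}}{S_i^2K_{22}} .
\]

Start at time $-T/4$ from $(X^{(1)},X^{(2)},Y)$, and use Remark \ref{rem_bound}. By \eqref{eq_scale}, $X^{(1)}$ changes by $o(1)$ until time $0$, and $X^{(2)}$ changes by $o(1)$ until time $T/2$. Hence at any fixed time $n\ge1$ the slow variable tends to $Y-M_{\cdot1}X^{(1)}+Y^*/4$. This limit also gives $H_0$, since $H_0$ involves only $\omega_0$ while $x_0$ acts only on $y$. Now \eqref{eq_scale} gives the new value of $X^{(1)}$, whose effect on $Y$ up to time $3T/4$ is $o(1)$. The same argument applies to strand 2 at time $T/2$. So the rescaled map $\mc C_p^T$ converges to
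\begin{align*}
\bar X^{(1)}&=Y_1-M_{11}X^{(1)}-(X^{(1)})^2+\tfrac14Y_1^*,\\
\bar X^{(2)}&=Y_2-M_{21}X^{(1)}-M_{22}X^{(2)}-(X^{(2)})^2+\tfrac34Y_2^*,\\
\bar Y&=Y-MX+Y^* .
\end{align*}
This map lies in $\mc R$ if $P$ is close to $P_*$. Note that $M_{22}=m'$, and put
\[
\kappa=M_{12}/m',\qquad \gamma=-M_{21},\qquad m=M_{11}-\kappa M_{21}.
\]
Take $x=X^{(1)}+M_{11}/2$ and $z=X^{(2)}+m'/2$. Up to suitable additive constants, take $y=Y_1-\kappa Y_2$ and $\omega=Y_2$. The map becomes \eqref{mapQ}. Since $Y^*$ is arbitrary, so are $c$ and $c'$.

\step{Step 4: choice of $\delta$ and $\theta$.} To obtain the prescribed parameters we must solve
\begin{equation}\label{eq_tune}
\frac{K_{11}}{K_{22}}=S\,\frac{m_k}{m'_k}+S^2\kappa_k\frac{K_{21}}{K_{22}},\qquad \frac{K_{12}}{K_{22}}=S^2\kappa_k ,
\end{equation}
where
\[
(a^2-1)K_{11}=\delta d_1-a\theta e_1,\qquad (a^2-1)K_{12}=\delta e_2-a\theta d_2 .
\]
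The left-hand sides of \eqref{eq_tune} vanish at $(\delta,\theta)=(0,0)$. As $k\to\infty$ they converge in $C^1$ to a map with invertible derivative there, because $e_1e_2-d_1d_2>0$ in the limit. By \eqref{eq_S}, the right-hand sides are $O((3/4)^{2k})$ and tend to zero in $C^1$. The inverse function theorem gives a solution $(\delta,\theta)=O((3/4)^{2k})$.

At this solution $K_{11}<0$ for large $k$, and $K_{12}/K_{11}\to0$. The identity
\[
a\theta(e_1e_2-d_1d_2)=(a^2-1)(d_1K_{12}-e_2K_{11})
\]
then shows that $\theta>0$, as Step 2 requires. Finally, for large $k$ let $\gamma_k^0>0$ be the value of $-Sd_1/e_2$ at $P_*$. By \eqref{eq_S}, $\gamma_k^0\to0$ and $S(P)/S(P_*)\to1$. Since $K_{21}/K_{22}=d_1/e_2$ at the origin, $\gamma_k=-m'_kSK_{21}/K_{22}$ satisfies $\gamma_k/\gamma_k^0\to m'_\infty$.
\end{proof}

\subsection{Control near a Neimark--Sacker point}
The sequence $\chi_n=-2\cos(2^{n+1}\pi/31)$ is a non-constant orbit of period $5$ of $x\mapsto2-x^2$. We can therefore fix a fifth root of unity $\zeta\ne1$ such that
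\[
\hat\chi=\frac15\sum_{n=0}^4\zeta^{-n}\chi_n\ne0 .
\]

At its fixed point, $R_{m,c}$ has trace $1-2c$ and determinant $m-2c$. Given $\lambda\in\bb C$ and a small $\eps\ge0$, put $\zeta_\eps=\zeta(1+\eps^2\lambda)$. Let $R_\eps$ be the map with $m=|1-\zeta_\eps|^2$ and $c=\frac12-\re\zeta_\eps$. Its fixed point $O_\eps$ has eigenvalues $\zeta_\eps,\bar\zeta_\eps$. We identify the plane linearly with $\bb C$, so that $DR_0(O_0)$ is multiplication by $\zeta$ and the first coordinate is $Z+\bar Z$.

Since $\zeta^i\ne1$ for $1\le i\le4$, there is a local polynomial change of variables $\Theta_\eps$, analytic in $\eps$, with $\Theta_\eps(0)=O_\eps$ and $D\Theta_0(0)=\mathrm{id}$, which brings $R_\eps$ to the normal form \cite[Ch.~4]{YKuz}
\begin{equation}\label{eq_nf}
Z\mapsto\zeta Z\big(1+\eps^2\lambda+A|Z|^2\big)+O(|Z|^4+\eps^2|Z|^3).
\end{equation}
In \ref{sec_app} we compute $\re A=-1$. Set $\mc X(W)=\lambda W+A|W|^2W$.

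The next lemma uses the convexification technique of geometric control theory \cite{Jur}, and the approximation of diffeomorphisms through Lie brackets as in \cite{AL,AS}.

\begin{lem}\label{lem_control}
Let $F\in\mc D$, let $\mc K\subset\bb C$ be compact, and let $r\ge1$. There are $\lambda\in\bb C$, $\tau>0$ and a step function $u\colon[0,\tau]\to\bb C$ such that the time-$\tau$ map of $\dot W=\mc X(W)+u(t)$ is defined on $\mc K$ and is as close as desired to $F$ in $C^r(\mc K)$.
\end{lem}
\begin{proof}
We use two product formulas for polynomial vector fields \cite[Sec.~4.8]{For}. The forward flow of a sum is a limit of compositions of forward flows of the summands. The flow of a Lie bracket is a limit of compositions of forward and backward flows of the two fields. Both limits hold in $C^r$ on compact sets on which the limiting flow is defined.

Consider the real vector space of fields
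\begin{equation}\label{eq_fields}
\mc Y(W)=\xi_0+A\big(\xi_1\bar W+2\xi_2|W|^2+\bar\xi_2W^2+2\xi_3W\big),
\end{equation}
with $\xi_0,\xi_1,\xi_2\in\bb C$ and $\xi_3\in\bb R$. It generates the Lie algebra of all polynomial vector fields of the plane (see \ref{sec_app}). By discretizing time and using the Weierstrass theorem, we approximate $F$ on $\mc K$ by a composition of flows of polynomial fields. Hence we can approximate it by a finite composition of forward flows of fields \eqref{eq_fields}. It remains to produce this finite list of flows with a single $\lambda$.

For fixed $\lambda$, a large control acting for a short time approximates any translation. So we can approximate the forward flow of $\mc X(\cdot+w)$ plus any constant, for every $w\in\bb C$. By the first product formula, the same holds for positive combinations of these fields. Up to a constant,
\[
\mc X(W+w)=\lambda W+A\big(|W|^2W+2w|W|^2+\bar wW^2+2|w|^2W+w^2\bar W\big).
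\]
Take $N$ large and $\lambda=-2AN^3$. For a field $\mc Y$ of the list, choose $w_1\in\bb C$ and $w_2>0$ with
\[
w_1^2=N\xi_1-N^2\xi_2^2,\qquad w_2^2=N^3+N\xi_3-N^2|\xi_2|^2-|w_1|^2 .
\]
Average over the six points $w=N\xi_2\pm w_1+w_2e^{2\pi il/3}$. The means of $w$, $w^2$ and $|w|^2$ are $N\xi_2$, $N\xi_1$ and $N^3+N\xi_3$. After dividing by $N$ and adjusting the constant, we obtain the field $\mc Y+N^{-1}A|W|^2W$. It tends to $\mc Y$ as $N\to\infty$.
\end{proof}

We now produce the control by switching among the five phases of $\chi$.

\begin{prop}\label{prop_steer}
Let $F,\mc K,r$ be as above, and let $\mathbf e\ne0$ be a vector of the plane. There are $\lambda\in\bb C$, $\Gamma,\tau>0$, a step function $J\colon[0,\tau]\to\{0,\dots,4\}$ and an analytic map $\tilde F$, as close as desired to $F$ in $C^r(\mc K)$, with the following property.

Let $\eps\to0$ and $\eps^2T\to\tau$, with $T$ a multiple of $5$. Let $t_0,\dots,t_{T-1}$ be uniformly bounded numbers with
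\begin{equation}\label{eq_input}
\frac1T\sum_{n<T}\big|t_n-\chi_{n+J(n\tau/T)}\big|\to0 .
\end{equation}
Apply successively the maps $R_\eps+\eps^3\Gamma t_n\mathbf e$, and write the orbit as $O_\eps+\eps\zeta^nW_n$. Then, uniformly for $W_0$ near $\mc K$, the $W_n$ are bounded, $W_n\to W_0$ for each fixed $n$, and $W_T\to\tilde F(W_0)$.
\end{prop}
\begin{proof}
Take $\lambda,\tau,u$ from Lemma \ref{lem_control}. If $w(t)=\int_0^tu$, then $V=W-w$ solves $\dot V=\mc X(V+w(t))$. So the time-$\tau$ map depends continuously, in $C^r(\mc K)$, on $w$ in the uniform norm.

The numbers $u_j=\Gamma\hat\chi\zeta^{j-1}\mathbf e$ are the vertices of a regular pentagon centered at $0$. For $\Gamma$ large it contains all values of $u$. By switching rapidly among the vertices, we find $J$ such that $\tilde w(t)=\int_0^tu_{J}$ is uniformly close to $w$. Let $\tilde F$ be the time-$\tau$ map for the control $u_J$.

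Passing to the coordinate of \eqref{eq_nf} changes bounded $W_n$ by $o(1)$. In that coordinate,
\[
W_{n+1}=W_n+\eps^2\mc X(W_n)+\eps^2\Gamma\zeta^{-n-1}t_n\mathbf e+O(\eps^3).
\]
Let $w_n=\eps^2\Gamma\sum_{i<n}\zeta^{-i-1}t_i\mathbf e$. Summing in blocks of five and using \eqref{eq_input}, we get $w_n-\tilde w(n\tau/T)\to0$ uniformly in $n$. The variable $V_n=W_n-w_n$ satisfies
\[
V_{n+1}=V_n+\eps^2\mc X(V_n+w_n)+O(\eps^3).
\]
This is an Euler scheme for $\dot V=\mc X(V+\tilde w)$, with error $o(\eps^2)$ per step. Gronwall's inequality gives all the claims.
\end{proof}

The estimate of $W_n$ involves only $t_0,\dots,t_{n-1}$. It is unaffected if these inputs are changed by terms that are uniformly $o(1)$, even complex ones depending on the initial point.

\subsection{The main theorem}
Let $\bb D\subset\bb R^2$ be the closed unit disk.

\begin{theo}\label{theo_main}
Let $F_1,F_2\colon\bb D\to\bb R^2$ be orientation-preserving $C^\infty$ embeddings. Let $r\in\bb N$ and $\eps_0>0$, and let $\mc U$ be a neighborhood of $p_*$. There are a non-empty open set $\mc O\subset\mc U$ of admissible parameters, an integer $T\ge1$ and an affine isomorphism $\Psi$ of $\bb R^4$ such that
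\[
\big\|\Psi^{-1}\circ\mc C_p^T\circ\Psi-F_1\times F_2\big\|_{C^r(\bb D\times\bb D)}<\eps_0\qquad\text{for all }p\in\mc O .
\]
The set $\mc O$ contains points with $\alpha=\beta$.
\end{theo}
\begin{proof}
By the disk theorem \cite[Ch.~8]{Hirsch}, $F_1$ and $F_2$ extend to elements of $\mc D$. For fixed $T$ and $\Psi$, the inequality is an open condition on $p$. So it suffices to prove that $F_1\times F_2\in\mc R$.

In Steps 1 and 2 we find a non-zero linear functional $\psi$ on the plane such that
\begin{equation}\label{mapG}
G(x,y,W)=\big(R_{m,c}(x,y)+(\psi(W),0),\ F(W)\big)
\end{equation}
belongs to $\mc R$ for all $m>0$, $c\in\bb R$ and $F\in\mc D$. Fix $F$, a compact set $\mc K$ and an accuracy, and apply Proposition \ref{prop_steer} with $\mathbf e=(1,1)$. With $\gamma^0_k$ from Proposition \ref{prop_Q}, define $\eps=\eps_k$ by
\[
\eps^3\Gamma=|1-\zeta|^2\gamma_k^0 .
\]
Let $T$ be a multiple of $5$ nearest to $\tau/\eps^2$. In Steps 1 and 2, limits are taken as $k\to\infty$.

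\step{Step 1: a loop that stores the control.} Let $g(x)=2-x^2$ and $N=\lfloor\sqrt T\rfloor$. Set $b_T=0$ and $b_n=\pm\sqrt{2-b_{n+1}}$, with the following signs:
\begin{itemize}
\item $+$ for $n=1$, and $-$ for $2\le n<N$;
\item the sign of $\chi_{n+J(n\tau/T)}$ for $N<n<T-N$;
\item $+$ for $T-N\le n<T$;
\item for $n=N$, the sign that makes the total number of $+$ signs even.
\end{itemize}

We check that these orbits form a sequence of loops. Since $\chi$ has a positive term, runs of $-$ signs at times $n\ge N$ have bounded length. A point close to $\pm2$ is followed by a long run of points close to $-2$. Hence $b_n$ stays uniformly away from $\pm2$ for $N\le n\le T$. The identity $4-g(x)^2=x^2(4-x^2)$ gives
\[
|g'(b_i)\cdots g'(b_{l-1})|=2^{l-i}\sqrt{\frac{4-b_l^2}{4-b_i^2}},
\]
which proves (L1) for $l\ge N$. For $l<N$, every factor has modulus at least $2\sqrt2$.

In the coordinate $\arccos(x/2)$ both inverse branches of $g$ contract by $1/2$. So two points whose orbits share their first $l$ signs are $O(2^{-l})$ apart. This gives $b_1-2=O(2^{-N})$, hence (L2). It also shows that $t_n=b_n$, with $b_0=0$, satisfies \eqref{eq_input}.

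Property (L3) holds with $q_i\in[\sqrt{2-\sqrt2},\sqrt2]$ for $i\ge1$. There $g'<-1$, so the $v_i$ alternate in sign and decrease in modulus. Using also the choice of sign at time $N$, we conclude that
\[
s>0,\qquad v:=\sum v_i>0,\qquad \ell:=\sum\ell_n=\tfrac23 .
\]

\step{Step 2: the first pair of variables controls the second.} Fix $\hat m>0$ and put $m_k=\hat ms$. We repeat Step 2 of the proof of Proposition \ref{prop_Q} with a single strand, replacing $L$ by $\ell$ and $Ta^{-T}$ by $|b_1-2|+Ts$. This gives a number $c_k^0$ and a $T$-periodic orbit $(x_n,y_n)$ of $R_{m_k,c_k^0}$, with $x_0=0$, to which Lemma \ref{lem_scale} applies.

Given $\xi^*\in\bb R$, take in \eqref{mapQ}
\[
c_k=c_k^0+\frac{s_0^2\xi^*}{m_kT},\qquad \kappa_k=\frac{s_0^2}{\eps},\qquad R_{m_k',c_k'}=R_\eps .
\]
Since $s$ is exponentially small in $\eps^{-2}$, we have $m_k\to0$ and $\kappa_k/m_k\to0$. Proposition \ref{prop_Q} provides $\gamma_k$ with $\gamma_k/(\eps^3\Gamma)\to1$, such that the resulting map $Q_k$ lies in $\mc R$.

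Let $\omega_\eps$ be the second coordinate of $O_\eps$. Write an orbit of $Q_k$ as
\[
\big(x_n+s_nX_n,\ \ y_n-\kappa_k\omega_\eps+s_0^2\xi_n,\ \ O_\eps+\eps\zeta^nW_n\big).
\]
At times $0$ and $T$ these are the same affine coordinates. The second coordinate of the plane has the form $\re(BW)$ with $B\ne0$. Thus the input of Lemma \ref{lem_scale} and the slow equation are
\[
H_n=\xi_n+\re(B\zeta^nW_n),\qquad \xi_{n+1}=\xi_n-\frac{m_ks_n}{s_0^2}X_n+\frac{\xi^*}T .
\]

As long as $X_n$ is bounded, the second pair receives the input $t_n=b_n+o(1)$. Proposition \ref{prop_steer} then bounds $W_n$ by a constant that does not depend on the bound for $X_n$. Together with Remark \ref{rem_bound}, induction on $n$ shows that all variables stay bounded up to time $T$. In particular $W_T\to\tilde F(W_0)$.

For fixed $n\ge1$ we have $\xi_n\to\xi_0-\hat mX_0$ and $W_n\to W_0$. For fixed $i$ we have $X_{T-i}-X_T\to0$. Hence Lemma \ref{lem_scale} gives
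\begin{align*}
X_T&=\ell\xi_0-(\ell-1)\hat mX_0-X_0^2+\psi(W_0)+o(1),\\
\xi_T&=\xi_0-\hat mX_0-(v-1)\hat mX_T+\xi^*+o(1),
\end{align*}
where
\[
\psi(W)=\sum_{n\ge0}\ell_n\re(B\zeta^nW)=\re\Big(B\,\frac{4-2\zeta}{4-\zeta}\,W\Big).
\]
This functional is non-zero and independent of $F$. In the variable $Y=\ell\,(\xi+(v-1)\hat mX)$, the limit map reads
\[
\bar X=Y-(\ell v-1)\hat mX-X^2+\psi(W),\qquad \bar Y=Y-\ell v\hat mX+\ell\xi^* .
\]
Completing the square turns it into \eqref{mapG}, with $\tilde F$ in place of $F$. Here $m=\ell v\hat m$ and $c$ can be prescribed through $\hat m$ and $\xi^*$. Since $\mc K$ and the accuracy were arbitrary, $G\in\mc R$.

\step{Step 3: the second pair controls the first.} Apply Proposition \ref{prop_steer} to $F_1$, with $\mathbf e=(1,0)$, and fix a small $\eps$. We obtain $m>0$, $c$, a new integer $T$ and reals $u_0,\dots,u_{T-1}$ with the following property. The composition $\Phi$ of the maps $R_{m,c}+(u_n,0)$ is affinely conjugate to a map as close as desired to $F_1$ on a given compact set.

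We supply these inputs by a cycle of small disks, in the manner of Ruelle and Takens \cite{RT}. Choose distinct points $Z_0,\dots,Z_{T-1}$ with $\psi(Z_n)=u_n$, and set $Z_T=Z_0$. Move each $Z_n$ smoothly to $Z_{n+1}$, keeping the points distinct at all times. Extend the velocities to a compactly supported field that is spatially constant near each moving point. Its time-one map $F'\in\mc D$ translates a neighborhood of $Z_n$ to a neighborhood of $Z_{n+1}$.

For small $\varrho>0$, define $F''\in\mc D$ by $F''(Z_{T-1}+\varrho U)=Z_{T-1}+\varrho F_2(U)$. It is the identity outside a disk of radius $O(\varrho)$ around $Z_{T-1}$. Take $F=F'\circ F''$ in \eqref{mapG}. For $U$ in a compact set, the point $Z_0+\varrho U$ visits the points $Z_n+\varrho U$ and returns as $Z_0+\varrho F_2(U)$. Meanwhile the first pair receives the inputs $u_n+\varrho\psi(U)$.

As $\varrho\to0$, the map $G^T$ in the coordinates $(x,y,U)$ therefore converges, with all derivatives, to $\Phi\times F_2$. Hence $\Phi\times F_2\in\mc R$. After an affine conjugacy and one more limit, $F_1\times F_2\in\mc R$.
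\end{proof}

\section{Strange attractors}\label{sec_attr}
By a \emph{hyperbolic attractor} we mean a compact, transitive, uniformly hyperbolic set that is the maximal invariant set of a trapping neighborhood on which the map is an embedding. We recall the notions and results that we need.

\begin{defi}[Kaplan--Yorke, 1979 \cite{KY}]
Let $\lambda_1\ge\dots\ge\lambda_4$ be the Lyapunov exponents of an ergodic measure, with negative sum. Let $j$ be the largest index with $\lambda_1+\dots+\lambda_j\ge0$. Then $d_{KY}=j+(\lambda_1+\dots+\lambda_j)/|\lambda_{j+1}|$.
\end{defi}

\begin{theo}[Sinai, Ruelle, Bowen; see {\cite[Ch.~4]{Bowen}}]\label{theo_SRB}
A hyperbolic attractor of a $C^2$ diffeomorphism carries a unique invariant probability measure whose entropy equals the sum of its positive Lyapunov exponents. This \emph{SRB measure} is ergodic and gives the time averages of Lebesgue almost every point of the basin. Conversely, a hyperbolic basic set that carries a measure satisfying this entropy formula is an attractor.
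\end{theo}

\begin{theo}[Young, 1982 \cite{Young}]\label{theo_Young}
An ergodic measure of a $C^2$ diffeomorphism of a compact surface, with entropy $\mathsf h$ and exponents $\lambda_1>0>\lambda_2$, has Hausdorff dimension $\mathsf h\,(1/\lambda_1+1/|\lambda_2|)$.
\end{theo}

\begin{cor}\label{cor_attr}
Let $N\ge1$. Every neighborhood of $p_*$ contains a non-empty open set of admissible parameters for which \eqref{mapC} has $2N$ distinct hyperbolic attractors such that:
\begin{itemize}
\item[(a)] for $N$ of them, the SRB measure has one positive exponent, and its Hausdorff dimension equals $d_{KY}$ and lies strictly between $1$ and $2$;
\item[(b)] for the other $N$, the SRB measure has two positive exponents.
\end{itemize}
\end{cor}
\begin{proof}
By \cite{Plykin}, after passing to an iterate, there is $\Pi\in\mc D$ with a mixing hyperbolic attractor of positive entropy. Let $F_1$ consist of rescaled copies of $\Pi,\Pi^2,\dots,\Pi^N$ on disjoint disks in the interior of $\bb D$, and let it be the identity elsewhere. Let $F_2\in\mc D$ be a copy of $\Pi$ on one small disk inside $\bb D$, and equal to $U\mapsto\vartheta U$ on another disk $\bb D'$ centered at $0$. We take $0<\vartheta<\|DF_1^{-1}\|_\infty^{-2}$.

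The product $F_1\times F_2$ has $N$ mixing hyperbolic attractors with one unstable direction, contained in $\bb D\times\{0\}$. It has $N$ more with two unstable directions. Within each group the topological entropies are distinct. Apply Theorem \ref{theo_main} with $r=2$ and $\eps_0$ small. By structural stability, all these attractors persist for $G=\Psi^{-1}\circ\mc C_p^T\circ\Psi$.

Consider an attractor of the first group. Glue $G$ to $F_1\times F_2$ near $\partial\bb D\times\bb D'$, and regard $\bb D$ as a subset of a sphere. By the choice of $\vartheta$, the surface $\bb S^2\times\{0\}$ is $2$-normally attracting for the product. It persists as an attracting $C^2$ surface \cite{HPS}, which contains the attractor. The two normal exponents are smaller than the tangential ones $\lambda_1>0>\lambda_2$. By Theorems \ref{theo_SRB} and \ref{theo_Young}, the SRB measure has dimension $1+\lambda_1/|\lambda_2|$.

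This number is at most $2$, so $\lambda_1\le|\lambda_2|$. If equality held, Theorem \ref{theo_SRB} would make the set an attractor for the inverse map on the surface as well. It would then be a proper open and closed subset of a sphere, which is impossible. Hence $\lambda_1+\lambda_2<0$ and $d_{KY}=1+\lambda_1/|\lambda_2|\in(1,2)$.

It remains to pass from $\mc C_p^T$ to $\mc C_p$. Let $\mc A$ be one of the attractors of $\mc C_p^T$ just found. Since $\mc C_p^T$ is an embedding near $\mc A$, so is each $\mc C_p^n$ with $n\le T$. The sets $\mc C_p^n(\mc A)$ are transitive attractors of $\mc C_p^T$, so any two are equal or disjoint. Thus $\mc C_p$ is injective on their union, which is a hyperbolic attractor of $\mc C_p$. Entropies and exponents are divided by $T$, and both dimensions are unchanged. The $2N$ attractors differ in entropy or in unstable dimension, so they are distinct.
\end{proof}

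\section{Conclusions}\label{sec_concl}
We proved that two cross-coupled Rulkov neurons reproduce any pair of orientation-preserving embeddings of the disk, up to iteration, affine rescaling and an arbitrarily small error. Every property of such a product that survives $C^r$-small perturbations therefore holds for a return map of the system, on an open set of parameters. In particular the model has chaos that is both observable and robust, for arbitrarily small $\mu$ and $\nu$.

The construction has clear limits. The attractors lie in thin neighborhoods of long periodic orbits, the ratio $\mu/\nu$ is small, and we give no lower bound on the size of the parameter sets. The result says nothing about the attractor computed in \cite{Disca} at $\alpha=1.1$, $\beta=4$.

We leave three questions open. The first is whether $\mc R$ also contains approximations of every orientation-preserving embedding of the four-dimensional ball, and not only of products. The second is whether a single parameter value can serve all targets. The third is whether a ring of $N$ neurons, whose fast variables split into $N$ strands, has a similar property in higher dimension.

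\appendix
\section{Computational details}\label{sec_app}

\step{The backward orbits in Proposition \ref{prop_Q}.} We have
\[
(1+x^2)\,(x-g(x))=(x+P)\,(x^2+2x/P-1).
\]
For $P^2<3$ this gives $g(x)>x$ on $(-P,0]$. Successive negative preimages therefore decrease to $-P$. The convergence is uniform for $P\in I$ and starting points in $[0,3/4]$.

At $P_*$ we have $g(2/5)>0.77$ and $g(3/4)<-0.15$. Also $|g'|>2.4$ at both ends of $[2/5,3/4]$, hence on the whole interval, because $|g'|$ is unimodal on $(0,\infty)$. For $I$ small it follows that
\[
q_i^{(1)}\in[2/5,3/4],\qquad g'(q_i^{(1)})<-2\qquad(1\le i\le 2k),
\]
while $a<3/2$.

Along both backward orbits the inverse branches thus have bounded derivatives, and all but a bounded number of them are uniform contractions. Differentiating $g(q_{i+1})=q_i$ shows that $\partial_Pq_i$ is bounded independently of $i$ and $k$. Since $-P$ is fixed for every $P$, the same recursion shows that $q_i+P$ and its $P$-derivative decay exponentially in the number of negative preimages taken.

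Consequently $v_i^{(1)}=O(\Lambda^{-i})$ and $\partial_Pv_i^{(1)}=O(i\Lambda^{-i})$, uniformly in $k$, for some $\Lambda>1$. For $i\le2k$, the number $v_i^{(1)}$ does not depend on $k$ and has sign $(-1)^i$. This proves the claims on $e_1$ and $d_1$. Finally,
\[
S=\prod_{i\le2k}\frac a{g'(q_i^{(1)})}\cdot\prod_{i>2k}\frac a{g'(q_i^{(1)})}\cdot\prod_{i\ge1}\frac{g'(q_i^{(2)})}a .
\]
The first product is positive and at most $(3/4)^{2k}$, with logarithmic derivative $O(k)$. The logarithms of the other two are bounded in $C^1(I)$. This proves \eqref{eq_S}.

\step{The coefficient $A$.} Let $\zeta=e^{i\phi}$ and $D(w)=w^2-2w\cos\phi+1$. For the map $R_0$, the deviation $u_n$ of the first coordinate from the fixed point satisfies
\[
u_{n+2}-2\cos\phi\;u_{n+1}+u_n=u_n^2-u_{n+1}^2 .
\]
Substitute $u=Z+\bar Z+h_2Z^2+h_1|Z|^2+\bar h_2\bar Z^2+\dots$, where $Z$ evolves by \eqref{eq_nf} with $\eps=0$. The coefficients of $Z^2$, $|Z|^2$ and $Z^2\bar Z$ give
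\[
D(\zeta^2)h_2=1-\zeta^2,\qquad D(1)h_1=0,\qquad (\zeta^2-1)A=2(1-\zeta)(h_1+h_2).
\]
The $Z^2\bar Z$ term of $u$ does not contribute, because $D(\zeta)=0$. Since $D(\zeta^2)=2\zeta^2(\cos2\phi-\cos\phi)$, we obtain
\[
A=\frac{\zeta^{-1}-\zeta^{-2}}{\cos2\phi-\cos\phi},\qquad \re A=-1 .
\]

\step{The Lie algebra generated by \eqref{eq_fields}.} It contains the constant fields. The fields $A\xi_1\bar W$ are the symmetric traceless linear fields, and they generate $\mathfrak{sl}_2(\bb R)$. The field $AW$ has non-zero trace, so we obtain all linear fields.

As an $\mathfrak{sl}_2$-module, the space of homogeneous quadratic fields is the sum of two non-isomorphic irreducible modules. One consists of the divergence-free fields and has dimension $4$. The other consists of the fields $l(W)W$, with $l$ a real linear form, and has dimension $2$. The field $A(2|W|^2+W^2)$ has divergence $8\re A\,\re W\not\equiv0$, and $A(2\bar W+W)$ is not real-valued. So this field lies in neither module, and it generates both.

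Suppose that all homogeneous fields of degree $n\ge2$ have been obtained. In real coordinates,
\begin{align*}
[x^2\partial_x,\ x^iy^{n-i}\partial_y]&=i\,x^{i+1}y^{n-i}\partial_y\qquad(1\le i\le n),\\
[xy\,\partial_y,\ y^n\partial_y]&=(n-1)\,xy^n\partial_y,\\
[y^n\partial_x,\ xy\,\partial_y]&=y^{n+1}\partial_y-n\,xy^n\partial_x .
\end{align*}
Together with the identities obtained by exchanging $x$ and $y$, these give every monomial field of degree $n+1$.

\begin{thebibliography}{99}
\bibitem{Ibarz} B. Ibarz, J.M. Casado, M.A.F. Sanju\'an, Map-based models in neuronal dynamics, Phys. Rep. 501 (2011).
\bibitem{Rulkov} N.F. Rulkov, Regularization of synchronized chaotic bursts, Phys. Rev. Lett. 86 (2001).
\bibitem{Disca} S. Disca, On a cross-coupling of Rulkov neural maps, arXiv:2607.22318.
\bibitem{GeCao} P. Ge, H. Cao, Chaos in the Rulkov neuron model based on Marotto's theorem, Int. J. Bifurcation Chaos 31 (2021).
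\bibitem{LSB} F. Llovera Trujillo, J. Signerska-Rynkowska, P. Bart{\l}omiejczyk, Periodic and chaotic dynamics in a map-based neuron model, arXiv:2111.14499.
\bibitem{SKuz} S.P. Kuznetsov, Example of a physical system with a hyperbolic attractor of the Smale--Williams type, Phys. Rev. Lett. 95 (2005).
\bibitem{Wilczak} D. Wilczak, Uniformly hyperbolic attractor of the Smale--Williams type for a Poincar\'e map in the Kuznetsov system, SIAM J. Appl. Dyn. Syst. 9 (2010).
\bibitem{BD} C. Bonatti, L.J. D\'iaz, On maximal transitive sets of generic diffeomorphisms, Publ. Math. IH\'ES 96 (2003).
\bibitem{Tur03} D. Turaev, Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps, Nonlinearity 16 (2003).
\bibitem{GTS} S. Gonchenko, D. Turaev, L. Shilnikov, Homoclinic tangencies of arbitrarily high orders in conservative and dissipative two-dimensional maps, Nonlinearity 20 (2007).
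\bibitem{Tur15} D. Turaev, Maps close to identity and universal maps in the Newhouse domain, Commun. Math. Phys. 335 (2015).
\bibitem{MT} D. Mints, D. Turaev, High order tangencies, paratangencies, and universal dynamics, arXiv:2611.29561.
\bibitem{BFP} P. Berger, A. Florio, D. Peralta-Salas, Steady Euler flows on $\bb R^3$ with wild and universal dynamics, Commun. Math. Phys. 401 (2023).
\bibitem{GM} M. Garrido, P. Mart\'in, Universal dynamics in a family of celestial mechanics models, arXiv:2610.09966.
\bibitem{BMG} G.I. Bischi, C. Mammana, L. Gardini, Multistability and cyclic attractors in duopoly games, Chaos Solitons Fractals 11 (2000).
\bibitem{PT} J. Palis, F. Takens, Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations, Cambridge University Press, 1993.
\bibitem{YKuz} Yu.A. Kuznetsov, Elements of Applied Bifurcation Theory, 3rd ed., Springer, 2004.
\bibitem{Jur} V. Jurdjevic, Geometric Control Theory, Cambridge University Press, 1997.
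\bibitem{AL} E. Anders\'en, L. Lempert, On the group of holomorphic automorphisms of $\bb C^n$, Invent. Math. 110 (1992).
\bibitem{AS} A. Agrachev, A. Sarychev, Control on the manifolds of mappings with a view to the deep learning, arXiv:2008.12702.
\bibitem{For} F. Forstneri\v c, Stein Manifolds and Holomorphic Mappings, 2nd ed., Springer, 2017.
\bibitem{Hirsch} M.W. Hirsch, Differential Topology, Springer, 1976.
\bibitem{RT} D. Ruelle, F. Takens, On the nature of turbulence, Commun. Math. Phys. 20 (1971).
\bibitem{KY} J.L. Kaplan, J.A. Yorke, Chaotic behavior of multidimensional difference equations, in: Lecture Notes in Math. 730, Springer, 1979.
\bibitem{Bowen} R. Bowen, Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms, Lecture Notes in Math. 470, Springer, 1975.
\bibitem{Young} L.-S. Young, Dimension, entropy and Lyapunov exponents, Ergodic Theory Dynam. Systems 2 (1982).
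\bibitem{Plykin} R.V. Plykin, Sources and sinks of A-diffeomorphisms of surfaces, Math. USSR Sb. 23 (1974).
\bibitem{HPS} M.W. Hirsch, C.C. Pugh, M. Shub, Invariant Manifolds, Lecture Notes in Math. 583, Springer, 1977.
\end{thebibliography}

\end{document}
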